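\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\renewenvironment{proof}{\noindent{\bf Proof: }}{\hfill$\square$\medskip}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Kr}{\mathcal K}
\newcommand{\Mo}{\mathcal M_0}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\db}{\bar\partial}

\begin{document}

\title[Controller order and the Kreiss system norm]{Controller order in Kreiss system norm minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many controller states are needed to minimize the Kreiss system norm in closed loop, when the controller is Linear Time-Invariant (LTI), unstructured, and only required to be stabilizing. For every plant of order $n$, controllers of order $e^{O(1/\epsilon)}n$ reach the infimum over all orders within a factor $1+\epsilon$ for state feedback, and $2/\sqrt3+\epsilon$ for output feedback. This gives a Kreiss matrix theorem for synthesis: the best achievable transient peak is at most $O(n)$ times the best achievable Kreiss norm, where $n$ counts only the plant states. No such bound holds for the minimizing controllers themselves. For small $\epsilon$ we construct state-feedback plants, of any order $n$ divisible by four, where a static gain has peak close to $1$, while every $(1+\epsilon)$-optimal controller has peak $\Omega(\sqrt{\log(1/\epsilon)})$ and order $\Omega(n\log(1/\epsilon))$.
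\end{abstract}

\maketitle

\section{Introduction}
Stabilizing a plant
\begin{equation}
\label{plant}
\dot x=Ax+Bw+B_uu,\qquad z=Cx,\qquad y=C_yx,\qquad x\in\mathbb R^n,
\end{equation}
by feedback $u=K(s)y$ does not prevent large transients in the closed-loop channel $T_K:w\to z$. For a stable strictly proper system $G$ with impulse response $g$, Apkarian and Noll \cite{AN} measure transients by the peak norm and the Kreiss system norm,
$$
\Mo(G)=\sup_{t\ge0}\overline\sigma(g(t)),\qquad
\Kr(G)=\sup_{{\rm Re}(s)>0}{\rm Re}(s)\,\overline\sigma(G(s)).
$$
Continuing \cite{AN20}, they minimize $\Kr(T_K)$ as a substitute for $\Mo(T_K)$. The justification is their extension \cite[Thm.~2]{AN} of the Kreiss matrix theorem \cite{LT,Sp}. For a controller of order $n_K$ it reads
\begin{equation}
\label{kreiss}
\Kr(T_K)\le\Mo(T_K)\le e\,(n+n_K)\,\Kr(T_K).
\end{equation}

The controller order plays two opposite roles here. Increasing $n_K$ lowers the achievable Kreiss norm, but it also weakens (\ref{kreiss}), which gives no upper bound once $n_K$ is left free. Could a plant admit a small Kreiss norm only through controllers of enormous order, while large peaks remain unavoidable?

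We show that it cannot. A number of controller states proportional to $n$ brings the Kreiss norm within any fixed relative tolerance of its infimum for state feedback, and within $16\%$ for output feedback. The bound depends neither on the entries of the plant matrices nor on the numbers of inputs and outputs. Consequently the optimal values of $\Kr$ and $\Mo$ differ by a factor $O(n)$. We also show that this conclusion concerns the values only: on some plants with four states, minimizing $\Kr$ to high accuracy forces a large peak which a static gain avoids. Throughout, no structure other than the order is imposed on $K$, and there are no design constraints besides stability.

In $H_2$ and $H_\infty$ control, order $n$ suffices \cite{DGKF}. Other criteria behave differently, as is known for $\ell_1$ control \cite{Me} and for mixed $H_2/H_\infty$ control \cite{Mg}. The Kreiss norm combines a continuum of $H_\infty$ constraints, one for each half-plane ${\rm Re}(s)>\sigma$, so the Riccati theory does not apply to it directly. One may optimize over truncated Youla parameters, as done for transients in \cite{WM}, but error bounds for truncations, such as those in \cite{SLS}, involve the decay rate of the optimal response. Recent work gives sharp Lyapunov bounds and approximation thresholds for the peak of a given matrix \cite{LZ}, and asymptotics of the best peak under static feedback with prescribed decay rate \cite{QW}. We know of no earlier bound on the controller order for Kreiss norm synthesis.

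Our proof uses a scheme familiar from the corona problem \cite[Ch.~VIII]{Ga}: construct a smooth solution, then correct it by a $\db$-equation. Estimates for rational functions by area integrals of Blaschke products, including a scalar form of (\ref{area}) below, are due to Dyn'kin \cite{Dy1,Dy2}; see \cite{BZ} for related scalar interpolation estimates. Here we need to preserve the norm almost exactly and to control the McMillan degree of matrix functions. This is done by a slowly varying spectral cut-off and a rank-one rounding procedure.

Section \ref{sect-results} states the results, Sections \ref{sect-norm}--\ref{sect-example} prove them, and Section \ref{sect-conclusion} lists what remains open.

\section*{Notation}
We write $s=\sigma+j\omega$, $\Cp=\{\sigma>0\}$, $\db=\frac12(\partial_\sigma+j\partial_\omega)$, and $dm$ for area measure. For a matrix $M$, the symbols $M^H$, $\|M\|=\overline\sigma(M)$, $\|M\|_F$ and $\|M\|_*$ denote the conjugate transpose and the spectral, Frobenius and nuclear norms. $RH_\infty$ is the set of real-rational proper stable matrices, $RH_2$ its strictly proper part, and $\deg$ the McMillan degree. With $G^\sim(s)=G(-\bar s)^H$, we call $G\in RH_\infty$ inner if $G^\sim G=I$ and co-inner if $GG^\sim=I$. The definition of $\Kr$ is applied to arbitrary matrix functions on $\Cp$. The letter $c$ stands for positive absolute constants, which may change from one occurrence to the next.

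\section{Kreiss norm minimization with free controller order}
\label{sect-results}
Assume that (\ref{plant}) is real, with $(A,B_u)$ stabilizable and $(C_y,A)$ detectable. A controller is a real system $\dot x_K=A_Kx_K+B_Ky$, $u=C_Kx_K+D_Ky$, with $x_K\in\mathbb R^{n_K}$. It is stabilizing if the closed-loop system matrix is Hurwitz. State feedback means $C_y=I_n$, and may be dynamic. Put
$$
\kappa_k=\inf\{\Kr(T_K): K\mbox{ stabilizing},\ n_K\le k\},\qquad \kappa_\infty=\inf_k\kappa_k,
$$
and define $\mu_k$, $\mu_\infty$ in the same way with $\Mo$ in place of $\Kr$.

\begin{theorem}
\label{thm-order}
There is an absolute constant $c_0$ such that for every plant {\rm(\ref{plant})}, every $\epsilon\in(0,1]$ and every $k\ge e^{c_0/\epsilon}n$,
$$
\kappa_k\le\Big(\frac2{\sqrt3}+\epsilon\Big)\kappa_\infty .
$$
For state feedback the same $k$ satisfy $\kappa_k\le(1+\epsilon)\kappa_\infty$.
\end{theorem}

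\begin{corollary}
\label{cor}
There is an absolute constant $c$ such that every plant {\rm(\ref{plant})} satisfies
$$
\kappa_\infty\le\mu_\infty\le c\,n\,\kappa_\infty .
$$
\end{corollary}

\begin{proof}
Take $\epsilon=1$ and $k=\lceil e^{c_0}n\rceil$. By (\ref{kreiss}) and Theorem \ref{thm-order} we have $\kappa_\infty\le\mu_\infty\le\mu_k\le e(n+k)\kappa_k\le3e(n+k)\kappa_\infty$.
\end{proof}

\begin{example}
The factor $n$ has the right order of growth. Let $\psi_k(t)=\frac{\sin^2(kt/2)}{k\sin^2(t/2)}$ be the Fej\'er kernel, and let $G$ have impulse response $g(t)=e^{-t}\psi_k(t-\pi)$. Then $\deg G=2k-1$ and $\Mo(G)\ge e^{-\pi}k$. Since $g\le2$ on $[0,\pi/2]$ and $\psi_k\ge0$ has mean $1$, we have $\int_0^tg\le5t$ for all $t$. Hence $\sigma|G(s)|\le\sigma^2\int_0^\infty5te^{-\sigma t}dt=5$. A minimal realization of $G$ with $B_u=0$ therefore has $\mu_\infty\ge n\kappa_\infty/(10e^\pi)$.
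\end{example}

The second theorem shows that the order in Theorem \ref{thm-order} must grow linearly in $n$ and without bound as $\epsilon\to0$, at least for state feedback. It also shows that Corollary \ref{cor} does not extend to near-minimizers.

\begin{theorem}
\label{thm-example}
There are absolute constants $c_1,c_2>0$ such that for every $\epsilon\in(0,10^{-4}]$ and every integer $r\ge1$ there is a state-feedback plant of order $n=4r$ with the following properties.
\begin{enumerate}
\item[(a)] Some stabilizing static gain achieves $1\le\Kr(T_K)\le\Mo(T_K)\le1+c_1\sqrt\epsilon\log(1/\epsilon)$.
\item[(b)] Every stabilizing controller with $\Kr(T_K)\le(1+\epsilon)\kappa_\infty$ satisfies
$$
\Mo(T_K)\ge c_2\sqrt{\log(1/\epsilon)},\qquad n+n_K\ge c_2\,n\log(1/\epsilon).
$$
\end{enumerate}
\end{theorem}

\section*{Organization of the proofs}
\begin{description}
\item[Section \ref{sect-norm}] Three estimates which involve no feedback:
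\begin{itemize}
\item the matrix inequality responsible for $2/\sqrt3$ (Section \ref{sect-compress}),
\item rational approximation in the Kreiss norm (Section \ref{sect-round}),
\item a bounded substitute for the left inverse of an inner matrix (Section \ref{sect-cut}).
\end{itemize}
\item[Section \ref{sect-reduce}] Reduction of the Youla parameter, and proof of Theorem \ref{thm-order}.
\item[Section \ref{sect-example}] Construction of the plants in Theorem \ref{thm-example}.
\end{description}

\section{Norm estimates}
\label{sect-norm}
We shall use twice that a stable system $G=(A,B,C,D)$ with Gramians $W_o,W_c$ and Hankel singular values $\sigma_{Hi}\le\|G\|_\infty$ satisfies
\begin{equation}
\label{hankel}
\int_0^\infty t\,\|Ce^{At}B\|_F^2\,dt={\rm Tr}(W_oW_c)=\sum_i\sigma_{Hi}^2\le\deg(G)\,\|G\|_\infty^2 .
\end{equation}

\subsection{Removing a two-sided compression}
\label{sect-compress}
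The constant in the next lemma is the norm of triangular truncation on $2\times2$ matrices \cite{ACN}.

\begin{lemma}
\label{lem-compress}
If $0\preceq P_1\preceq I$ and $0\preceq P_2\preceq I$, then $\|M-P_1MP_2\|\le\frac2{\sqrt3}\|M\|$ for every $M$.
\end{lemma}

\begin{proof}
We have
$$
2\sqrt3\,(M-P_1MP_2)=\begin{bmatrix}I+P_1&\sqrt3(I-P_1)\end{bmatrix}
\begin{bmatrix}M&0\\0&M\end{bmatrix}
\begin{bmatrix}\sqrt3(I-P_2)\\ I+P_2\end{bmatrix}.
$$
Both outer factors have norm at most $2$, because $(1+x)^2+3(1-x)^2\le4$ on $[0,1]$.
\end{proof}

\subsection{Rational approximation in the Kreiss norm}
\label{sect-round}

\begin{lemma}
\label{lem-round}
Let $f$ be a continuous matrix function with compact support in $\Cp$, and
\begin{equation}
\label{E}
E(s)=\frac1\pi\int_{\Cp}f(\zeta)\left(\frac1{s+\bar\zeta}+\frac{2\,{\rm Re}\,\zeta}{(s+\bar\zeta)^2}\right)dm(\zeta).
\end{equation}
For every $\delta>0$ there is a stable strictly proper rational matrix $\widetilde E$, with complex coefficients, such that
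$$
\Kr(E-\widetilde E)\le\pi\delta,\qquad \deg\widetilde E\le\frac2\delta\int_{\Cp}\|f\|_*\,dm .
$$
\end{lemma}

\begin{proof}
The Poisson kernel $p_a(\nu)=\frac a{\pi(a^2+\nu^2)}$ satisfies $|\partial_ap_a|\le p_a/a$ and
$$
\int_{\mathbb R}\frac{p_a(\nu-b)}{s-j\nu}\,d\nu=\frac1{s+a-jb},\qquad s\in\Cp,\ a>0,\ b\in\mathbb R.
$$
Choose $\eta>0$ with ${\rm Re}\,\zeta\ge2\eta$ on the support of $f$, and write $\zeta=a+jb$. This identity and its derivative in $a$, applied with $s+\eta$ and $a-\eta$, give
$$
E(s)=\int_{\mathbb R}\frac{\varphi(\nu)\,d\nu}{s+\eta-j\nu},\qquad
\varphi(\nu)=\frac1\pi\int_{\Cp}f(\zeta)\,(p_{a-\eta}-2a\,\partial_ap_{a-\eta})(\nu-b)\,dm(\zeta).
$$
As $2a/(a-\eta)\le4$, we have $\ell:=\int\|\varphi\|_*d\nu\le\frac5\pi\int\|f\|_*dm\le2\int\|f\|_*dm$.

We now select points $\nu_1\le\nu_2\le\dots$ and rank-one matrices $R_i$ so as to keep the residual
$$
\Phi(\nu)=\int_{-\infty}^\nu\varphi-\sum_{\nu_i\le\nu}R_i
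$$
small. Let $\nu$ increase from $-\infty$. Whenever the norm of the current residual reaches $\delta$, call this point $\nu_i$ and subtract a leading dyad $R_i$ of its singular value decomposition. Repeat at the same point if the norm is still $\delta$. Each subtraction lowers the nuclear norm by exactly $\delta$. After $i$ subtractions the nuclear norm is therefore at most $\ell-i\delta$, so there are at most $\ell/\delta$ of them. By construction $\|\Phi\|\le\delta$ on $\mathbb R$.

The matrix $\widetilde E(s)=\sum_iR_i/(s+\eta-j\nu_i)$ is stable, of degree at most $\ell/\delta$. Integration by parts yields
$$
\|E(s)-\widetilde E(s)\|=\left\|\int_{\mathbb R}\frac{d\Phi(\nu)}{s+\eta-j\nu}\right\|
\le\int_{\mathbb R}\frac{\delta\,d\nu}{|s+\eta-j\nu|^2}\le\frac{\pi\delta}\sigma ,
$$
which is the claimed estimate.
\end{proof}

\subsection{Cutting off the left inverse of an inner matrix}
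\label{sect-cut}
The left inverse $U^\sim$ of an inner matrix has poles in $\Cp$. We remove them by a cut-off which acts only in the directions where it is needed.

\begin{lemma}
\label{lem-cut}
Let $U$ be inner with $\deg U\le n$, and let $L\ge2$. There are smooth matrix functions $X$ and $W$ on $\Cp$, with $0\preceq W\preceq I$, such that
\begin{enumerate}
\item[(i)] $X=U^\sim$ outside a compact subset of $\Cp$;
\item[(ii)] $\|X-WU^H\|\le2/L$, and in particular $\|X\|\le2$;
\item[(iii)] $\|\db X\|\le c/(L\sigma)$;
\item[(iv)] $\int_{\Cp}\sigma^{-1}\|\db X\|_*\,dm\le c\,e^{5L}n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $U^\sim$ has no imaginary poles, it has a left coprime factorization $U^\sim=\Theta^{-1}N$ with $N\in RH_\infty$ and $\Theta$ square inner, $\deg\Theta\le n$; see \cite[Ch.~13]{ZDG}. Then $NU=\Theta$, and $U,N,\Theta$ are contractive on $\Cp$ by the maximum principle. Put
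$$
\Delta=I-\Theta^H\Theta,\qquad\Delta_*=I-\Theta\Theta^H,
$$
so that $\Theta\Delta=\Delta_*\Theta$. Appendix \ref{app-inner} proves the two estimates
\begin{align}
\label{pick}
2\sigma\,|v^H\Theta'u|&\le(v^H\Delta_*v)^{1/2}(u^H\Delta u)^{1/2}\quad\mbox{for all vectors }u,v,\\
\label{area}
\int_{\Cp}\sigma^{-2}\|\Delta\|_F^2\,dm&\le16\pi n .
\end{align}

Fix once and for all a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Define
$$
\lambda=L^{-2}e^{-2L},\qquad\Lambda=\log(I+\Delta/\lambda),\qquad W=\chi(\Lambda/L).
$$
On an eigenvector of $\Delta$, the matrix $W$ acts as $1$ if the eigenvalue is at most $\lambda$, and as $0$ if it is at least $L^{-2}$. Hence $W_1=W(I-\Delta)^{-1}$ extends to a smooth function of $\Delta$, and $\|W_1-W\|\le(L^2-1)^{-1}\le1/L$. We set
$$
X=W_1\Theta^HN .
$$
Except at the finitely many zeros of $\det\Theta$, this equals $W\Theta^{-1}N=WU^\sim$.

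(i) The function $\Delta$ is continuous on the closed half-plane including $\infty$, and vanishes on its boundary. So $W=I$ outside a compact subset of $\Cp$.

(ii) Let $M=W(U^H-\Theta^HN)=WU^H(I-N^HN)$. Since $0\preceq I-N^HN\preceq I$,
$$
MM^H\preceq W(U^HU-\Theta^H\Theta)W\preceq W\Delta W\preceq L^{-2}I .
$$
The claim follows from $X-WU^H=(W_1-W)\Theta^HN-M$.

(iii) We have $\db\Delta=-(\Theta')^H\Theta$. The integral formula for the derivative of the logarithm gives
$$
\db\Lambda=-\Gamma\Theta,\qquad\Gamma=\int_\lambda^\infty(tI+\Delta)^{-1}(\Theta')^H(tI+\Delta_*)^{-1}dt .
$$
For unit vectors $u,v$, estimate (\ref{pick}) and the Cauchy--Schwarz inequality show
$$
4\sigma^2|u^H\Gamma v|^2\le\int_\lambda^\infty u^H\Delta(tI+\Delta)^{-2}u\,dt\int_\lambda^\infty v^H\Delta_*(tI+\Delta_*)^{-2}v\,dt\le1 .
$$
Write $\chi(x)=\int\hat\chi(\xi)e^{j\xi x}d\xi$ and $\Lambda_*=\log(I+\Delta_*/\lambda)$. By Duhamel's formula and $\Theta\Lambda=\Lambda_*\Theta$,
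$$
\db W=\Xi\Theta,\qquad
\Xi=-\int_{\mathbb R}\frac{j\xi}L\,\hat\chi(\xi)\int_0^1e^{j\xi t\Lambda/L}\,\Gamma\,e^{j\xi(1-t)\Lambda_*/L}\,dt\,d\xi .
$$
The exponentials are unitary, so $\|\Xi\|\le c/(L\sigma)$. Off the zeros of $\det\Theta$ we have $\db X=(\db W)U^\sim=\Xi N$. This proves (iii) there, and everywhere by continuity.

(iv) Fix $s_1\in\Cp$, and let $\mathcal E$ be spanned by the eigenvectors of $\Delta(s_1)$ with eigenvalues at most $\lambda$. For $u\in\mathcal E$ the real function $u^HW(s)u$ attains its maximum $u^Hu$ at $s_1$, so $u^H\db W(s_1)u=0$. By polarization the compression of $\db W(s_1)$ to $\mathcal E$ vanishes. Therefore
$$
{\rm rank}\,\db W(s_1)\le2\,{\rm codim}\,\mathcal E\le2\lambda^{-2}\|\Delta(s_1)\|_F^2 .
$$
The same bound holds for the rank of $\db X$ off a finite set. By (iii) and (\ref{area}), the integral in (iv) is at most $cL^{-1}\lambda^{-2}n=cL^3e^{4L}n$, and (iv) follows.
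\end{proof}

\section{Reduction of the controller order}
\label{sect-reduce}

\subsection{Model matching}

\begin{proposition}
\label{prop}
Let $U$ be inner and $V$ co-inner, both of degree at most $n$, and let $T_0\in RH_2$ have degree at most $2n$. For every $Q\in RH_2$ and $\epsilon\in(0,1]$ there is $\widetilde Q\in RH_2$ with $\deg\widetilde Q\le e^{c/\epsilon}n$ and
$$
\Kr(T_0+U\widetilde QV)\le(\rho+\epsilon)\,\Kr(T_0+UQV).
$$
Here $\rho=2/\sqrt3$ in general, and $\rho=1$ if $V=I$.
\end{proposition}

\begin{proof}
Put $T=T_0+UQV$. If $T=0$, then $Q=-U^\sim T_0V^\sim$ already has degree at most $4n$. Otherwise we scale $T_0$ and $Q$ so that $\Kr(T)=1$, which gives $\|T(s)\|\le1/\sigma$.

Let $L\ge2$, and take $X,W$ from Lemma \ref{lem-cut}. Applying the lemma to $V^T$ and transposing, we also get $Y$ and $0\preceq W_V\preceq I$ such that $Y=V^\sim$ outside a compact set, $\|Y-V^HW_V\|\le2/L$, and $Y$ satisfies (iii) and (iv). If $V=I$ we take $Y=W_V=I$. Define
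$$
Z=XTY,\qquad f=\db Z=(\db X)TY+XT(\db Y).
$$
Then $f$ is smooth with compact support in $\Cp$, and
\begin{equation}
\label{f}
\|f\|\le\frac c{L\sigma^2},\qquad\int_{\Cp}\|f\|_*\,dm\le c\,e^{5L}n .
\end{equation}
The matrices $P_1=UWU^H$ and $P_2=V^HW_VV$ lie between $0$ and $I$, and (ii) gives $\|UZV-P_1TP_2\|\le6\|T\|/L$. By Lemma \ref{lem-compress}, or by $\|I-P_1\|\le1$ when $V=I$,
\begin{equation}
\label{smooth}
\Kr(T-UZV)\le\rho+6/L .
\end{equation}
Thus the non-analytic parameter $Q-Z$ has the required performance. We show that it is close to a rational matrix of low degree.

Split $U^\sim T_0V^\sim=S_++S_-$ into strictly proper stable and antistable parts, so that $\deg S_+\le4n$. Outside a compact subset of $\Cp$ we have $Z=U^\sim TV^\sim=Q+S_++S_-$. Hence $Z-Q-S_+$, extended by $S_-$ to the closed left half-plane, is smooth on $\mathbb C$, vanishes at infinity, and has $\db$-derivative $f$. The Cauchy--Pompeiu formula gives
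$$
(Z-Q-S_+)(s)=\frac1\pi\int_{\Cp}\frac{f(\zeta)}{s-\zeta}\,dm(\zeta),\qquad s\in\Cp .
$$
We insert the identity
$$
\frac1{s-\zeta}=\frac{4({\rm Re}\,\zeta)^2}{(s-\zeta)(s+\bar\zeta)^2}+\frac1{s+\bar\zeta}+\frac{2\,{\rm Re}\,\zeta}{(s+\bar\zeta)^2}
$$
and obtain $Z-Q-S_+=E_0+E$, where $E_0$ comes from the first term and $E$ is the function (\ref{E}). By (\ref{f}) and the substitution $\zeta=j\omega+\sigma\zeta_1$,
$$
\|E_0(s)\|\le\frac c{L\sigma}\int_{\Cp}\frac{dm(\zeta_1)}{|1-\zeta_1|\,|1+\bar\zeta_1|^2}.
$$
The last integral converges, so $\Kr(E_0)\le c/L$. Lemma \ref{lem-round} with $\delta=1/L$ provides a stable $\widetilde E$ with $\Kr(E-\widetilde E)\le\pi/L$ and $\deg\widetilde E\le cLe^{5L}n$.

The matrix $Q_1=-S_+-\widetilde E$ is stable and strictly proper, and $Q_1=Q-Z+E_0+(E-\widetilde E)$. With (\ref{smooth}) this gives
$$
\Kr(T_0+UQ_1V)\le\rho+c/L .
$$
As $T_0,U,V$ are real, the same bound holds for $\overline{Q_1(\bar s)}$, and by convexity for the real matrix $\widetilde Q(s)=\frac12\big(Q_1(s)+\overline{Q_1(\bar s)}\big)$. Its degree is at most $8n+cLe^{5L}n$. It remains to take for $L$ a sufficiently large absolute multiple of $1/\epsilon$.
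\end{proof}

The channel $w\to z$ of (\ref{plant}) has no control penalty and no sensor noise. To bring it into the form of Proposition \ref{prop} we add both with a small weight $\nu>0$. The degree bound does not depend on $\nu$, so we can let $\nu\to0$ afterwards.

\subsection{State feedback}
We need a standard realization of disturbance feedback.

\begin{lemma}
\label{lem-real}
Suppose $y=x$, $B$ is injective, and $A+B_uF$ is Hurwitz. For every $Q\in RH_2$ there is a stabilizing controller of order $\deg Q$ under which $u=Fx+Qw$.
\end{lemma}

\begin{proof}
Let $(A_Q,B_Q,C_Q)$ be a minimal realization of $Q$, and $B^+$ a left inverse of $B$. Consider the controller
$$
q=x_K+B_QB^+x,\qquad u=Fx+C_Qq,\qquad\dot x_K=A_Qq-B_QB^+(Ax+B_uu).
$$
In closed loop $\dot q=A_Qq+B_Qw$. In the coordinates $(x,q)$ the system matrix is block triangular, with diagonal blocks $A+B_uF$ and $A_Q$.
\end{proof}

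We prove the second assertion of Theorem \ref{thm-order}. Restricting $w$ to $(\ker B)^\perp$ does not change $\Kr(T_K)$, so we may assume that $B$ is injective. Let $T_K^\nu$ be the closed-loop channel from $w$ to
$$
z_\nu=(Cx,\ \nu x,\ \nu u).
$$
For each stabilizing $K$ we have $\Kr(T_K)\le\Kr(T_K^\nu)$. Moreover $\Kr(T^\nu_K)\to\Kr(T_K)$ as $\nu\to0$, because the channels $w\to x$ and $w\to u$ belong to $RH_2$ and so have finite Kreiss norm.

Let $P$ be the stabilizing solution of
$$
A^TP+PA-\nu^{-2}PB_uB_u^TP+C^TC+\nu^2I=0,
$$
and put $F=-\nu^{-2}B_u^TP$ and $v=\nu(u-Fx)$. Then $z_\nu=T_0w+Uv$, with $T_0\in RH_2$ and $U\in RH_\infty$ of degree at most $n$. For $w=0$ we have $z_\nu^Tz_\nu+\frac d{dt}x^TPx=v^Tv$, so $U$ is inner.

A stabilizing $K$ therefore gives $T_K^\nu=T_0+UQ$, where $Q\in RH_2$ is its channel $w\to v$. Apply Proposition \ref{prop} with $V=I$, and realize $u=Fx+\nu^{-1}\widetilde Qw$ by Lemma \ref{lem-real}. This shows $\kappa_k\le(1+\epsilon)\Kr(T_K^\nu)$ for $k\ge e^{c/\epsilon}n$. Letting $\nu\to0$ and taking the infimum over $K$ proves the assertion.

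\subsection{Output feedback}
Fix a stabilizing $K$. Replacing $A$ by $A+B_uD_KC_y$, and subtracting this same matrix $D_K$ from all controllers, changes neither the closed loops nor the orders. So we may assume that $K$ is strictly proper. Now let $T_K^\nu$ be the closed-loop channel $(w,w_1,w_2)\to z_\nu$ of
$$
\dot x=Ax+Bw+\nu w_1+B_uu,\qquad z_\nu=(Cx,\ \nu x,\ \nu u),\qquad y=C_yx+\nu w_2 .
$$
For every strictly proper stabilizing controller, $T^\nu_K$ belongs to $RH_2$ and contains $T_K$ as a block. The other blocks are fixed systems multiplied by $\nu$ or $\nu^2$. So again $\Kr(T_K)\le\Kr(T_K^\nu)\to\Kr(T_K)$.

With control $\nu u$ and measurement $y/\nu$, this plant satisfies the standard assumptions of $H_2$ control. We use the Youla parametrization centered at the $H_2$-optimal controller; see \cite[Thm.~2 and its proof]{DGKF} or \cite[Ch.~14]{ZDG}. It states that the strictly proper stabilizing controllers correspond to the parameters $Q\in RH_2$, that the controller with parameter $Q$ has a stabilizing realization of order $n+\deg Q$, and that its closed loop is $T_0+UQV$. Here $T_0\in RH_2$ has degree at most $2n$, while $U$ is inner and $V$ co-inner, both of degree at most $n$.

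Proposition \ref{prop} gives $\kappa_k\le(2/\sqrt3+\epsilon)\Kr(T_K^\nu)$ for $k\ge n+e^{c/\epsilon}n$. Letting $\nu\to0$ and taking the infimum over $K$ completes the proof of Theorem \ref{thm-order}.\hfill$\square$

\section{Study of a plant with large transients near the Kreiss optimum}
\label{sect-example}
This section proves Theorem \ref{thm-example}. Given $\epsilon\in(0,10^{-4}]$, define $\alpha\ge3$ by $\epsilon=\alpha^2e^{-\pi\alpha}$, so that $\alpha\le\log(1/\epsilon)\le\pi\alpha$. Put
$$
\tau=1/\alpha,\qquad s_0=\tau+e^{j\pi/4},\qquad a=\tfrac15\alpha e^{-\pi\alpha/4},
$$
and note that $a^2=\alpha\sqrt\epsilon/25$. The plant has states $x_1,\dots,x_4\in\mathbb R^r$ and inputs $w,u\in\mathbb R^r$. With $\xi=x_3+jx_4$ it is
\begin{equation}
\label{example}
\dot x_1=-\epsilon\tau x_1+w,\qquad\dot x_2=u,\qquad\dot\xi=s_0(\xi-x_2)+aw,\qquad z=(x_1,x_2),\qquad y=x .
\end{equation}
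If $H$ is the closed-loop channel $w\to x_2$, then the channel $w\to\xi$ is $(aI-s_0H(s))/(s-s_0)$. Every stabilizing controller therefore satisfies
\begin{equation}
\label{interp}
T_K(s)=\begin{bmatrix}(s+\epsilon\tau)^{-1}I\\H(s)\end{bmatrix},\qquad s_0H(s_0)=aI .
\end{equation}
The first block shows $\kappa_\infty\ge1$. To keep the Kreiss norm very close to $1$, the block $H$ must be much smaller on the real axis than at $s_0$. We will see that this forces a large impulse response.

\subsection{A static gain}
Let $r=1$. The $(x_2,\xi)$-subsystem has distinct eigenvalues $0,s_0,\bar s_0$ and is controllable from $u$, for all $\tau\in[0,1/3]$. The gain which places its poles at $-1$ depends continuously on $\tau$. The resulting Hurwitz matrices form a compact family, so their exponentials are uniformly bounded. The impulse response of $H$ is then bounded by $ca$, and $\Mo(T_K)\le(1+c^2a^2)^{1/2}$. Using this gain in each of the $r$ coordinates proves (a).

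\subsection{The optimal Kreiss norm}

\begin{lemma}
\label{lem-opt}
The plant {\rm(\ref{example})} satisfies $\kappa_\infty^2\le1+\epsilon$.
\end{lemma}

\begin{proof}
Let $\theta_0=\arg s_0$. Then $\theta_0\ge\pi/4-\tau/\sqrt2$, so $\cosh(\alpha\theta_0)\ge\frac12e^{-1/\sqrt2}e^{\pi\alpha/4}\ge\frac15e^{\pi\alpha/4}$. Hence the function
$$
\phi(s)=\frac a{\cosh(\alpha\theta_0)}\cos\Big(\alpha\log\frac s{|s_0|}\Big)
$$
satisfies $\phi(s_0)=a$ and $|\phi(s)|\le\sqrt\epsilon\cosh(\alpha\theta)$ on $\Cp$, where $\theta=|\arg s|$. Appendix \ref{app-tan} shows $\sqrt\epsilon\sinh(\alpha\theta)\le\tan\theta$, and therefore
\begin{equation}
\label{angle}
\cos^2\theta\,\big(1+\epsilon\cosh^2(\alpha\theta)\big)\le\cos^2\theta\,(1+\epsilon+\tan^2\theta)\le1+\epsilon .
\end{equation}

We approximate $\phi(s)/s$ by admissible channels. The function $\phi_k(s)=\phi(s+1/k)\,k/(s+k)$ obeys the same bound as $\phi$. It is holomorphic on $\Cp$, continuous on the closed half-plane including $\infty$, and real on the real axis. It is thus a uniform limit of real polynomials in $(s-1)/(s+1)$. Choose $q_k\in RH_\infty$ with $|q_k-\phi_k|\le1/k$ on $\Cp$, and put
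$$
H_k(s)=\frac{k\,q_k(s)}{(s+1/k)(s+k)} .
$$
Then $s_0H_k(s_0)\to a$. As $s_0$ is not real, we can arrange $s_0H_k(s_0)=a$ by adding to $q_k$ a real combination of $1$ and $1/(s+1)$ whose coefficients tend to $0$. We still have
$$
|sH_k(s)|\le\sqrt\epsilon\cosh(\alpha\theta)+o(1)
$$
uniformly on $\Cp$ as $k\to\infty$.

The choice $u=sH_k(s)w$ in (\ref{example}) gives $H=H_kI$, and makes the transfer matrices from $w$ to $u$ and to all states elements of $RH_2$. If $F$ is a stabilizing gain, then $u-Fx=Qw$ with $Q\in RH_2$. By Lemma \ref{lem-real} these transfer matrices are produced by a stabilizing controller. Since $\sigma=|s|\cos\theta$, formulas (\ref{interp}) and (\ref{angle}) give $\Kr(T_K)^2\le1+\epsilon+o(1)$ for this controller.
\end{proof}

\subsection{Peak and order of near-optimal controllers}
Let $K$ be as in (b). By Lemma \ref{lem-opt}, $\Kr(T_K)^2\le(1+\epsilon)^3\le1+4\epsilon$. Fix a diagonal entry $H_{ii}$ of $H$, with impulse response $h_{ii}$, and put
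$$
f(s)=H_{ii}(s+\tau),\qquad J_i=\int_0^\infty e^{-2\tau t}h_{ii}(t)^2\,dt=\frac1\pi\int_0^\infty|f(j\omega)|^2d\omega .
$$
For real $\sigma\ge\tau$ we have $\sigma^2/(\sigma+\epsilon\tau)^2\ge1-2\epsilon$. The $i$th column of (\ref{interp}) then gives $\sigma^2|H_{ii}(\sigma)|^2\le6\epsilon$. Hence $t|f(t)|\le\sqrt{6\epsilon}$ for all $t\ge0$.

The reflection $s\mapsto j\bar s$ exchanges the two sides of the first quadrant and fixes $\zeta_0=e^{j\pi/4}$. The function $s\,f(s)\overline{f(j\bar s)}$ is holomorphic near the closed quadrant and is $O(1/|s|)$ at infinity. Cauchy's formula at $\zeta_0$, followed by the Cauchy--Schwarz inequality, gives
$$
|f(\zeta_0)|^2\le\frac1\pi\int_0^\infty\frac{t\,|f(t)|\,|f(jt)|}{|t-\zeta_0|}\,dt
\le\frac1\pi\sqrt{6\epsilon}\,(\pi J_i)^{1/2}(\sqrt2\pi)^{1/2}\le3\sqrt{\epsilon J_i}\,,
$$
where we used $\int_{\mathbb R}|t-\zeta_0|^{-2}dt=\sqrt2\pi$. On the other hand $|f(\zeta_0)|^2=a^2/|s_0|^2\ge\alpha\sqrt\epsilon/50$, by (\ref{interp}) and $|s_0|\le4/3$. We conclude that
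\begin{equation}
\label{energy}
J_i\ge(\alpha/150)^2,\qquad i=1,\dots,r .
\end{equation}
Since $J_i\le\frac\alpha2\Mo(T_K)^2$, this gives $\Mo(T_K)\ge\sqrt{2\alpha}/150$.

For the order, let $g$ be the impulse response of $T_K$. Applying (\ref{hankel}) to $T_K(\sigma+\cdot)$ yields
$$
\int_0^\infty te^{-2\sigma t}\|g(t)\|_F^2\,dt\le(n+n_K)\,\Kr(T_K)^2/\sigma^2 .
$$
Integrating over $\sigma\ge\tau$ we find
$$
\sum_{i=1}^rJ_i\le\int_0^\infty e^{-2\tau t}\|g(t)\|_F^2\,dt\le2\alpha(n+n_K)\,\Kr(T_K)^2\le4\alpha(n+n_K).
$$
With (\ref{energy}) and $n=4r$ this gives $n+n_K\ge n\alpha/600^2$. As $\alpha\ge\frac1\pi\log(1/\epsilon)$, assertion (b) follows.\hfill$\square$

\begin{remark}
The peak grows very slowly, and the lower bounds above are of interest only as $\epsilon\to0$. They exclude a guarantee for Kreiss minimizers in terms of the plant order alone. They do not indicate a difficulty at the tolerances and controller orders used in \cite{AN}.
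\end{remark}

\section{Conclusion}
\label{sect-conclusion}
For unstructured LTI feedback, controllers of order proportional to that of the plant achieve almost the best Kreiss norm, and the best peak exceeds the best Kreiss norm by a factor $O(n)$ at most. The last small improvements of the Kreiss norm may require many more states and may increase the peak without bound. This is a reason to limit the controller order in Kreiss norm synthesis, apart from ease of implementation.

Several questions remain. We do not know whether $2/\sqrt3$ can be replaced by $1$ for output feedback. For state feedback, the worst-case number of controller states per plant state has only been located between $\Omega(\log(1/\epsilon))$ and $e^{O(1/\epsilon)}$, and our constants are too large to guide a practical choice of order. The proof uses the whole Youla family, so it does not cover decentralized controllers or additional decay-rate and roll-off constraints.

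\appendix

\section{}
\label{app-inner}
We prove (\ref{pick}), which is a matrix form of the Schwarz--Pick lemma, and (\ref{area}). Both are trivial for constant $\Theta$. Otherwise the square inner matrix $\Theta$ has a minimal realization $(A,B,C,D)$ with both Gramians equal to $I$, in which
$$
A+A^H=-BB^H=-C^HC,\qquad C=-DB^H,\qquad D^HD=I;
$$
see \cite[Thm.~5.1]{Gl}. With $R=(sI-A)^{-1}$ we have $\Theta=D(I-B^HRB)=(I-CRC^H)D$. Multiplying out gives
$$
\Delta=2\sigma B^HR^HRB,\qquad\Delta_*=2\sigma CRR^HC^H .
$$
Since $\Theta'=-CR^2B$, the Cauchy--Schwarz inequality yields (\ref{pick}).

By Plancherel's theorem on vertical lines and (\ref{hankel}),
$$
\int_{\Cp}\|\Theta'\|_F^2\,dm=2\pi\int_0^\infty\!\!\int_0^\infty t^2e^{-2\sigma t}\|Ce^{At}B\|_F^2\,dt\,d\sigma
=\pi\int_0^\infty t\,\|Ce^{At}B\|_F^2\,dt\le\pi n .
$$
Moreover $\Delta=0$ on the imaginary axis, and $\|\partial_\sigma\Delta\|_F\le2\|\Theta'\|_F$. Hardy's inequality on each horizontal half-line gives $\int_0^\infty\sigma^{-2}\|\Delta\|_F^2\,d\sigma\le16\int_0^\infty\|\Theta'\|_F^2\,d\sigma$. Integration over $\omega$ proves (\ref{area}).

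\section{}
\label{app-tan}
We show $\sqrt\epsilon\sinh(\alpha\theta)\le\tan\theta$ for $0\le\theta<\pi/2$, where $\sqrt\epsilon=\alpha e^{-\pi\alpha/2}$. Put $\beta=\pi/2-\theta$. From $\cos\theta\le\beta$ and $\sinh x\le e^x\min\{1/2,x\}$ we get
$$
\sqrt\epsilon\sinh(\alpha\theta)\cos\theta\le\alpha\beta e^{-\alpha\beta}\min\{1/2,\alpha\theta\}.
$$
For $\theta\ge\pi/4$ the right side is at most $1/(2e)<\sin\theta$. For $\theta\le\pi/4$ it is at most
$$
\frac\theta\beta\,(\alpha\beta)^2e^{-\alpha\beta}\le\frac{16}{\pi e^2}\,\theta\le\frac{2\sqrt2}\pi\,\theta\le\sin\theta .
$$

\begin{thebibliography}{99}

\bibitem{AN}
P.~Apkarian and D.~Noll, ``Minimizing transients via the Kreiss system norm,'' arXiv:2309.04718.

\bibitem{AN20}
P.~Apkarian and D.~Noll, ``Optimizing the Kreiss constant,'' {\em SIAM Journal on Control and Optimization}, vol.~58, no.~6, pp.~3342--3362, 2020.

\bibitem{LT}
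R.~J. LeVeque and L.~N. Trefethen, ``On the resolvent condition in the Kreiss matrix theorem,'' {\em BIT}, vol.~24, pp.~584--591, 1984.

\bibitem{Sp}
M.~N. Spijker, ``On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem,'' {\em BIT}, vol.~31, pp.~551--555, 1991.

\bibitem{DGKF}
J.~C. Doyle, K.~Glover, P.~P. Khargonekar, and B.~A. Francis, ``State-space solutions to standard $H_2$ and $H_\infty$ control problems,'' {\em IEEE Transactions on Automatic Control}, vol.~34, no.~8, pp.~831--847, 1989.

\bibitem{Me}
D.~G. Meyer, ``Two properties of $\ell_1$-optimal controllers,'' {\em IEEE Transactions on Automatic Control}, vol.~33, no.~9, pp.~876--878, 1988.

\bibitem{Mg}
A.~Megretski, ``On the order of optimal controllers in the mixed $H_2/H_\infty$ control,'' in {\em Proc. 33rd IEEE Conference on Decision and Control}, 1994.

\bibitem{WM}
J.~F. Whidborne and J.~McKernan, ``On the minimization of maximum transient energy growth,'' {\em IEEE Transactions on Automatic Control}, vol.~52, no.~9, pp.~1762--1767, 2007.

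\bibitem{SLS}
J.~Anderson, J.~C. Doyle, S.~H. Low, and N.~Matni, ``System level synthesis,'' {\em Annual Reviews in Control}, vol.~47, pp.~364--393, 2019.

\bibitem{LZ}
X.~Li and B.~Zhou, ``Sharp similarity bounds for transient peaks of matrix powers and exponentials,'' arXiv:2612.44172.

\bibitem{QW}
C.~Quan and G.~Wang, ``Endpoint asymptotics of optimal stabilization prefactors,'' arXiv:2609.05863.

\bibitem{Ga}
J.~B. Garnett, {\em Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{Dy1}
E.~Dyn'kin, ``Inequalities for rational functions,'' {\em Journal of Approximation Theory}, vol.~91, pp.~349--367, 1997.

\bibitem{Dy2}
E.~Dyn'kin, ``Rational functions in Bergman spaces,'' in {\em Complex Analysis, Operators, and Related Topics}, pp.~77--94, Birkh\"auser, 2000.

\bibitem{BZ}
A.~Baranov and R.~Zarouf, ``$H^\infty$ interpolation and embedding theorems for rational functions,'' arXiv:1903.04331.

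\bibitem{ACN}
J.~R. Angelos, C.~C. Cowen, and S.~K. Narayan, ``Triangular truncation and finding the norm of a Hadamard multiplier,'' {\em Linear Algebra and its Applications}, vol.~170, pp.~117--135, 1992.

\bibitem{ZDG}
K.~Zhou, J.~C. Doyle, and K.~Glover, {\em Robust and Optimal Control}. Prentice Hall, 1996.

\bibitem{Gl}
K.~Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,'' {\em International Journal of Control}, vol.~39, no.~6, pp.~1115--1193, 1984.

\end{thebibliography}

\end{document}
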